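\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ball}{\mathcal{B}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Communication Radius of Edge-wise ISS Gain Assignment on Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The edge Laplacian design of Zeng, Wang and Zheng seeks robust consensus by assigning ISS gains between neighboring edges of a digraph, using the squared edge errors as Lyapunov functions. It relies on a pseudoinverse that involves the whole network. This study asks how local the assignment can be made by any static relative-state protocol, with hops counted regardless of edge direction. For every weakly connected digraph on $N$ nodes and every uniform gain $\delta\le 1/N$, the least communication radius lies between $\max\{\Phi,\lceil D/2\rceil\}$ and $2\Phi+D-2$. Here $D$ is the largest diameter of a block, and $\Phi$ is a new index of diverging one-way edges. The two bounds differ by a factor of less than four. When the gains may be chosen freely subject to the cyclic-small-gain condition, the cycles whose agents all observe a common node must still span the cycle space. In particular, a ring needs radius exactly $\lfloor N/2\rfloor$. Finally, on a chain of bidirectional hexagons, nonlinear protocols assign arbitrarily small gains with radius $3$, while linear protocols need radius of order $N$ to meet the small-gain condition at all.
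\end{abstract}

\section{Introduction}

Consensus is a basic task in the distributed coordination of multi-agent systems, and it is often convenient to study it through the differences of states across edges. The edge agreement framework was developed for undirected graphs in \cite{zelazo}. Zeng, Wang and Zheng \cite{zeng} carried it over to digraphs. Edge coordinates have since yielded strict Lyapunov functions for connectivity preservation on directed trees and directed cycles \cite{restrepo}.

A second tool is gain assignment, which uses feedback to give a subsystem prescribed input-to-state stability (ISS) gains. It originates in \cite{jtp}, and \cite{survey} is a recent survey. The two tools are combined in \cite[Theorem 1]{zeng}. Every edge is treated as a subsystem, arbitrary gains are assigned from its outgoing neighbors, and the cyclic-small-gain theorem \cite{liu} is invoked. The edge inputs are then converted into agent inputs by the pseudoinverse of the transposed incidence matrix $E^T$. This matrix is in general dense, and it reproduces only those edge inputs that lie in the range of $E^T$. The assignment itself is always feasible, since all agents may simply follow one node, but that is not a local protocol either. The natural improvement would be to obtain the same edge-wise inequalities from local information. We determine how far this is possible.

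Several limitations of local relative feedback are known. Scaling laws for linear, spatially invariant controllers on lattices appear in \cite{bamieh}. Jensen and Bamieh \cite{jensen} show that linear relative feedback can be incompatible with a localized closed loop on rings and tori. Farnam and Sarlette \cite{farnam} prove a broad impossibility result for string stability of chains. In discrete geometry, positive curvature of a linear nearest-neighbor dynamics forces a first Betti number to vanish. This is shown in \cite{kempton} for Bakry--\'Emery curvature and in \cite{hehl} for Ollivier curvature, and the latter is the closest relative of our Theorem \ref{thm:free}. These works do not treat edge-wise gain assignment. We know of no earlier lower bound on the information that it requires.

This paper makes three contributions, all for static relative-state protocols and the edge Lyapunov functions of \cite{zeng}. First, for uniform gains $\delta\le1/N$, we determine the least communication radius of every weakly connected digraph within a factor of four. The lower bound allows discontinuous protocols tailored to the graph, and the upper bound is achieved by a globally Lipschitz protocol. Second, we show that choosing the gains freely does not remove the obstruction. On a ring, for example, the small-gain condition can be met only if some agent is observed by all, so that a leaderless design needs the information pattern of a leader. Third, we exhibit networks on which nonlinear feedback reduces the required radius from order $N$ to $3$.

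Section 2 formulates the problem. Section 3 introduces forks and an associated decomposition of a digraph. The main results are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

\section{Basic Concepts and Preliminary Results}

This section fixes the graph notation and states the gain assignment problem.

\subsection{Graphs and Blocks}

Let $\G=(\mathcal V,\mathcal E)$ be a weakly connected digraph with $N\ge2$ nodes and no self-loops. The set $N^+[i]$ consists of $i$ and all $j$ with $(i,j)\in\mathcal E$. As in \cite{zeng}, the \emph{outgoing neighbors} of an edge $e=(i,j)$ are the other edges that start at $i$ or at $j$. They form the set $N_e^\otimes$.

A \emph{link} is an unordered pair of nodes joined by at least one edge. Walks, paths, cycles, components, the distance $d$ and the closed balls $\Ball_r(i)$ all refer to the undirected graph of links. Paths and cycles do not repeat nodes, and a cycle has at least three. A \emph{block} is a maximal $2$-connected subgraph or a bridge, and $D$ denotes the largest diameter of a block. The \emph{cycle space} is spanned by the link sets of cycles under addition modulo $2$. Each of its elements is a link-disjoint union of cycles. We write $\lambda$ for the least nonnegative integer such that the cycles with at most $\lambda$ links span this space.

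\subsection{Gain Assignment and the Small-gain Condition}

The agents are those of \cite{zeng}:
\[
\dot x_i=f(t,x_i)+w_i(t)+\mu_i,\qquad x_i\in\R^n,
\]
where $f$ is $\eta$-Lipschitz in the state and $|w_i|\le\xi$. The dimension $n\ge1$ is arbitrary. For $e=(i,j)$ put $\tilde x_e=x_i-x_j$ and $V_e=\frac12|\tilde x_e|^2$.

\begin{definition}[Protocol]
Let agent $i$ observe a set $S_i\supseteq N^+[i]$. A protocol specifies each $\mu_i$ as an arbitrary function of $(x_j-x_i)_{j\in S_i}$. It has radius $r$, a positive integer, if $S_i=\Ball_r(i)$ for all $i$. A node $u$ is a \emph{reference} of a cycle $C$ if $u\in S_i$ for every $i\in C$.
\end{definition}

The functions may differ between agents and may depend on the whole digraph. A reference need not lie on the cycle.

\begin{definition}[Gain Assignment]
Let gains $\gamma_e^{e'}\in\mathcal K\cup\{0\}$ be given for $e'\in N_e^\otimes$. The edge $e$ is \emph{active} at a state if $V_e\ge\gamma_e^{e'}(V_{e'})$ for all $e'\in N_e^\otimes$. A link is active if one of its edges is. A protocol \emph{assigns} the gains if there is $\kappa>0$ such that, at all states,
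\begin{equation}\label{eq:assign}
e=(i,j)\text{ is active}\quad\Longrightarrow\quad \tilde x_e^T(\mu_i-\mu_j)\le-\kappa|\tilde x_e|^2 .
\end{equation}
\end{definition}

Condition \eqref{eq:assign} is the ISS-Lyapunov implication of \cite[Theorem 1]{zeng} in the case $f=0$, $w=0$. It is therefore necessary for any design that gives that implication for all admissible $f$ and $w$. The \emph{cyclic-small-gain condition} requires
\begin{equation}\label{eq:csg}
\gamma_{e_1}^{e_2}\circ\gamma_{e_2}^{e_3}\circ\cdots\circ\gamma_{e_k}^{e_1}<\mathrm{Id}
\end{equation}
for all distinct edges $e_1,\dots,e_k$ for which these gains are defined.

The \emph{uniform gain} $\delta>0$ is the choice $\gamma_e^{e'}(s)=\delta^2s$. With it, $e$ is active when $|\tilde x_e|\ge\delta|\tilde x_{e'}|$ for all $e'\in N_e^\otimes$. Let $r_\delta(\G)$ be the least radius of a protocol that assigns it. For any node $o$, the protocol
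\begin{equation}\label{eq:leader}
\mu_i=-\kappa(x_i-x_o)
\end{equation}
gives $\mu_i-\mu_j=-\kappa\tilde x_e$ and so assigns all gains. Hence $r_\delta(\G)\le\operatorname{rad}(\G):=\min_o\max_i d(o,i)$.

Scaling a protocol makes $\kappa$ as large as desired. The next lemma shows that \eqref{eq:assign} then suffices for robust consensus.

\begin{lemma}\label{lem:robust}
Suppose a Lipschitz protocol assigns a uniform gain $\delta\le1$ with $\kappa>\eta$. Then $M(t)=\max_e|\tilde x_e(t)|$ satisfies
\[
M(t)\le \exp(-(\kappa-\eta)t)\,M(0)+\frac{2\xi}{\kappa-\eta}.
\]
\end{lemma}

\begin{proof}
An active edge obeys $\dot V_e\le-(\kappa-\eta)|\tilde x_e|^2+2\xi|\tilde x_e|$. Every edge attaining the maximum is active, so $\dot M\le-(\kappa-\eta)M+2\xi$ almost everywhere.
\end{proof}

General gains can be converted into link lengths. The maximum over compositions used for this is a standard device of small-gain theory \cite{kj}.

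\begin{lemma}\label{lem:length}
If \eqref{eq:csg} holds, there are lengths $\ell(i,j)=\ell(j,i)>0$ on the links with the following property. The link $\{i,j\}$ is active whenever $|x_i-x_j|=\ell(i,j)$ and $|x_v-x_u|\le\ell(v,u)$ for every edge $(v,u)$ with $v\in\{i,j\}$.
\end{lemma}

\begin{proof}
Let $\nu_e$ be the supremum of $\gamma_{e_0}^{e_1}\circ\cdots\circ\gamma_{e_{k-1}}^{e_k}(1)$ over all sequences with $e_0=e$ and $e_{t+1}\in N_{e_t}^\otimes$, where $k=0$ contributes $1$. By \eqref{eq:csg} and monotonicity, deleting a simple loop from a sequence does not lower its value. The supremum is therefore attained, and $\nu_e\ge\gamma_e^{e'}(\nu_{e'})$. On each link choose an edge $e$ with the least $\nu_e$, and give the link length $\sqrt{2\nu_e}$. Under the stated conditions, the chosen edge has $V_e=\nu_e$, while $V_{e'}\le\nu_{e'}$ for $e'\in N_e^\otimes$. So it is active.
\end{proof}

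\section{The Forks of a Digraph}

Large blocks are one obstacle to locality. This section introduces the other, which depends on the directions of the edges.

\begin{definition}[Fork]
A set $A\subseteq\mathcal V$ \emph{shields} a path $P$ at its end $a$ if $P\cap A$ is a subpath containing $a$, and $N^+[v]\subseteq A$ for all $v\in P\cap A$. An \emph{$r$-fork} is a path that is shielded at its ends $a$ and $b$ by disjoint sets $A\supseteq\Ball_r(a)$ and $B\supseteq\Ball_r(b)$. The \emph{fork index} $\Phi$ is the least integer $r\ge1$ for which there is no $r$-fork.
\end{definition}

No link can join $P\cap A$ to $P\cap B$. A fork therefore has a nonempty middle part, from which one-way edges lead into $A$ and into $B$. In particular, $\Phi=1$ if every link is bidirectional.

Call a node $c$ a \emph{junction} if at least two components of $\G-c$ contain a node at distance at least $\Phi$ from $c$. Merge blocks whenever they share a node that is not a junction, and call the resulting sub-digraphs \emph{pieces}. Every edge lies in exactly one piece. Contracting the block--cut tree accordingly gives a tree $\T$ whose vertices are the pieces and the junctions. For a junction $c$, the components of $\T-c$ correspond to those of $\G-c$.

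For a piece $U$, let $\pi_U(v)$ be the first node of $U$ on any path from $v$ to $U$. The two ends of an edge outside $U$ have the same image under $\pi_U$. For a scalar state $x\in\R^U$, define
\[
m_i(x)=\max\{|x_i-x_j|:(i,j)\text{ is an edge of }U\},\qquad m_{ij}=\max\{m_i,m_j\},
\]
with $\max\emptyset=0$. On every link of $U$ we have $m_{ij}(x)\ge|x_i-x_j|$.

\begin{definition}[Ramp]
A \emph{ramp} in $U$ is a state $x\in\R^U$ together with a path $v_0,\dots,v_k$ in $U$ such that $x_{v_0}<x_{v_k}$, and each step $(i,j)=(v_{t-1},v_t)$ satisfies $x_i<x_j$ or $m_{ij}(x)=0$. An end $b$ of the path is \emph{quiet} if $m_b(x)=0$.
\end{definition}

\begin{lemma}\label{lem:pieces}
Every piece has diameter at most $2\Phi+D-2$. No ramp has quiet junctions at both ends. Moreover, $\T$ can be rooted at a piece so that, in every other piece, no ramp has the parent junction at one end and a quiet junction at the other.
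\end{lemma}

\begin{proof}
Suppose two nodes of a piece $U$ are at distance at least $2\Phi+D-1$, and take a shortest path between them. It spends at most $D$ consecutive steps in any block. So it changes block at a node $c$ whose distance from the start lies in $[\Phi,\Phi+D-1]$. This node separates the two ends and is at distance at least $\Phi$ from both, so it is a junction. But for a junction $c$, the set $U\setminus\{c\}$ lies in one component of $\G-c$. This contradiction proves the first claim.

Next consider a ramp $(x,P)$ in $U$ that ends at a quiet junction $b$. Some component of $\G-b$ disjoint from $U$ contains a node $b^*$ with $d(b,b^*)=\Phi$, and then $\Ball_\Phi(b^*)\subseteq\pi_U^{-1}(b)$. Extend $P$ by a shortest path from $b$ to $b^*$, and put
\[
B=\{v\in\mathcal V:x_{\pi_U(v)}=x_b\}\supseteq\Ball_\Phi(b^*).
\]
Since $x$ is monotone along $P$, the extended path meets $B$ in a subpath containing $b^*$. Every $v\in P\cap B$ is $b$ itself or lies on a step along which $x$ is constant, so $m_v(x)=0$. Edges outside $U$ never leave $B$. Hence $B$ shields the extended path at $b^*$.

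If both ends are quiet junctions, apply this construction at both. The two sets are disjoint because $x$ differs at the ends. We obtain a $\Phi$-fork, which is impossible. This proves the second claim.

For the third, call $(a,U)$ \emph{critical} if $a$ is a junction and some ramp in $U$ has $a$ at one end and a quiet junction at the other. Let $\T(a,U)$ be the component of $\T-a$ containing $U$, and let $W$ be the corresponding component of $\G-a$. The construction above gives a path starting at $a$ and otherwise contained in $W$. Its far end is shielded by a set $B\subseteq W$ that contains the $\Phi$-ball about that end.

Suppose two critical pairs $(a,U)$ and $(a',U')$ had disjoint subtrees. Every piece that meets $W$ belongs to $\T(a,U)$, and similarly for $W'$. It follows that $W\cap W'=\emptyset$ and $a,a'\notin W\cup W'$. A path from $a$ to $a'$, trivial if $a=a'$, then avoids $W\cup W'$. Using it to join the two shielded paths produces a $\Phi$-fork, again impossible.

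Thus the subtrees of the critical pairs intersect pairwise. By the Helly property of subtrees, they have a common vertex. If that vertex is a junction, every adjacent piece is also common to them. Root $\T$ at a common piece, or at any piece if there is no critical pair. If $a$ is the parent of $U$, then $\T(a,U)$ misses the root, so $(a,U)$ is not critical.
\end{proof}

\section{Communication Radius of the ISS Design}

We first develop one tool for the lower bounds and one for the construction. We then treat specified gains, freely chosen gains and linear protocols in turn.

\subsection{Edge Agreement under Limited Information}

The lower bounds use only collinear states. Given a protocol satisfying \eqref{eq:assign} and a unit vector $\theta\in\R^n$, define for $x\in\R^N$
\[
y_i(x)=-\kappa^{-1}\theta^T\mu_i(x_1\theta,\dots,x_N\theta).
\]
Then $y_i$ depends only on $(x_j-x_i)_{j\in S_i}$, and
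\begin{equation}\label{eq:order}
\{i,j\}\text{ is active and }x_j>x_i\quad\Longrightarrow\quad y_j(x)-y_i(x)\ge x_j-x_i .
\end{equation}

No state increases all the way around a cycle. Without a reference, however, the agents of the cycle may be unable to detect this. The next lemma makes the idea precise by an indistinguishability argument of the kind familiar from distributed computing \cite{linial}.

\begin{lemma}\label{lem:stair}
Suppose a protocol satisfies \eqref{eq:assign}. Let $(v_k)_{k\in\mathbb Z}$, with $v_{k+q}=v_k$, be a cycle of $q$ nodes that has no reference. Let $h_k$ be strictly increasing with $h_{k+q}=h_k+H$. Let $\tau(v,u)\ge0$ be given for $u\in N^+[v]$, with $\tau(v,v)=0$. Assume that, for each $k$, the link $\{v_k,v_{k+1}\}$ is active at every $x\in\R^N$ satisfying
\begin{equation}\label{eq:tol}
|x_u-h_t|\le\tau(v_t,u)\quad\text{for all }t\in\{k,k+1\},\ u\in N^+[v_t].
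\end{equation}
Then there are indices $s<t\le s+q-2$ and a node $u\in N^+[v_s]\cap N^+[v_t]$, observed by all of $v_s,\dots,v_t$, such that
\begin{equation}\label{eq:shortcut}
h_t-h_s>\tau(v_s,u)+\tau(v_t,u).
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. A \emph{run} of a node $u$ is a maximal interval $I$ of integers $k$ with $u\in S_{v_k}$. As there is no reference, each run has at most $q-1$ elements. The intervals
\[
[h_t-\tau(v_t,u),\,h_t+\tau(v_t,u)],\qquad t\in I,\ u\in N^+[v_t],
\]
then intersect pairwise. Hence there is a number $g(u,I)$ lying in all of them. Choose these numbers so that $g(u,I+q)=g(u,I)+H$.

At most one run of $u$ meets $\{k,k+1\}$. Put $x^k_u=g(u,I)$ if such a run $I$ exists, and $x^k_u=h_k$ otherwise. Since $N^+[v]\subseteq S_v$, the state $x^k$ satisfies \eqref{eq:tol}. In particular, it takes the values $h_k$ and $h_{k+1}$ at $v_k$ and $v_{k+1}$. The states $x^k$ and $x^{k+1}$ agree on $S_{v_{k+1}}$, where both use the run containing $k+1$. By \eqref{eq:order},
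\[
y_{v_k}(x^k)<y_{v_{k+1}}(x^k)=y_{v_{k+1}}(x^{k+1})\quad\text{for all }k.
\]
But $x^q$ is a translate of $x^0$, so $y_{v_q}(x^q)=y_{v_0}(x^0)$, a contradiction.
\end{proof}

We turn to the design on one piece. Root $\T$ as in Lemma \ref{lem:pieces}. The aim is a feedback that vanishes at the parent junction and is bounded at each child junction by the edges leaving it. We obtain it from a supremum over trajectories, in the manner of Willems' storage functions \cite{willems}. A penalty on changes of state makes the result Lipschitz, as in McShane's extension formula \cite{mcshane}. Write $\osc(x)=\max_ix_i-\min_ix_i$.

\begin{lemma}\label{lem:design}
Let $U$ be a piece containing a junction, and let $\varepsilon>0$. Put $\psi_b=m_b$ if $b$ is a child junction of $U$, and $\psi_b=0$ if $b$ is its parent junction. There are $K>0$ and functions $p_i:\R^U\to\R$, $i\in U$, such that
\begin{align}
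|p_i(x)-p_i(x')|&\le K\osc(x-x') &&\text{for all }i\in U,\label{eq:lip}\\
|p_b(x)|&\le K\psi_b(x) &&\text{for all junctions }b\in U,\label{eq:bdry}\\
(x_j-x_i)(p_j(x)-p_i(x))&\ge(x_j-x_i)^2-\varepsilon\, m_{ij}(x)^2 &&\text{for all links of }U.\label{eq:diss}
\end{align}
\end{lemma}

\begin{proof}
A \emph{chain} to $i$ consists of a walk $v_0,\dots,v_k=i$ in $U$ starting at a junction, with $k\ge0$, and states $x^0,\dots,x^k\in\R^U$ such that
\[
z_t:=x^t_{v_t}-x^t_{v_{t-1}}>0,\qquad t=1,\dots,k.
\]
Write $\bar m_t=m_{v_{t-1}v_t}(x^t)$. Given a final state $x^{k+1}=x$, define the reward and the cost of the chain by
\[
R=\sum_{t=1}^k\Big(z_t-\frac{\varepsilon\bar m_t^2}{z_t}\Big),\qquad
\Gamma(x)=\psi_{v_0}(x^0)+\sum_{t=0}^k\osc(x^{t+1}-x^t).
\]

\emph{Step 1: Bounding the reward.} We claim that there is $K$ such that every chain ending at a junction satisfies, for every $x$,
\begin{equation}\label{eq:key}
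R\le K\Delta,\qquad\text{where }\Delta=\Gamma(x)+\psi_{v_k}(x).
\end{equation}
Otherwise, for each positive integer $K$, choose a chain and a final state with $R>K\Delta$. Both sides are positively homogeneous in the states and unchanged when any one state is translated. So we may assume that $\sum_tz_t=1$ and that all states vanish at $v_0$. Then $0<R\le1$, which gives
\[
\Delta<1/K,\qquad \varepsilon\bar m_t^2\le z_t\le1 .
\]
Also $\osc(x^t-x)\le\Delta$ for all $t$, and $\psi_{v_0}(x),\psi_{v_k}(x)\le\Delta$. Telescoping gives
\[
1=\sum_{t=1}^kz_t=x_{v_k}+\sum_{t=1}^k(x^t_{v_t}-x^{t+1}_{v_t}),
\]
so $|x_{v_k}-1|\le\Delta$, regardless of the length of the walk.

Erasing loops yields a path $P$ from $v_0$ to $v_k$ whose steps are steps of the walk, taken in the same direction. Pass to a subsequence of values of $K$ along which $P$ is fixed. If a step $(i,j)$ of $P$ occurs in the walk at time $t$, then
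\[
|x_j-x_i-z_t|\le\Delta,\qquad |m_{ij}(x)-\bar m_t|\le\Delta .
\]
Thus the final states are bounded on $P$ and on its out-neighbors in $U$. Along a further subsequence they converge there to a state $x^*$, which we extend by zero. In the limit,
\[
\varepsilon\, m_{ij}(x^*)^2\le x^*_j-x^*_i\quad\text{on every step }(i,j)\text{ of }P.
\]
The values of $x^*$ at the ends of $P$ are $0$ and $1$, and $\psi$ vanishes at both ends. So $(x^*,P)$ is a ramp between two distinct junctions, each of which is quiet or is the parent. This contradicts Lemma \ref{lem:pieces} and proves \eqref{eq:key}.

\emph{Step 2: Defining the feedback.} Let $p_i(x)\in(-\infty,\infty]$ be the supremum of $R-K\Gamma(x)$ over all chains to $i$. Only the last term of $\Gamma$ depends on $x$, so
\begin{equation}\label{eq:onesided}
p_i(x)\le p_i(x')+K\osc(x-x').
\end{equation}
If $\{i,j\}$ is a link and $z=x_j-x_i>0$, any chain to $i$ can be extended to $j$ using the state $x$, at no additional cost. Hence
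\begin{equation}\label{eq:bellman}
p_j(x)\ge p_i(x)+z-\varepsilon\, m_{ij}(x)^2/z .
\end{equation}
At a junction $b$, inequality \eqref{eq:key} gives $p_b\le K\psi_b$. The chain with $k=0$ and $x^0=x$ gives $p_b\ge-K\psi_b$. This proves \eqref{eq:bdry}.

If some $p_i$ were infinite at one state, it would be infinite everywhere by \eqref{eq:onesided}. By \eqref{eq:bellman} the same would hold at its neighbors, and eventually at a junction. So all $p_i$ are finite. Now \eqref{eq:onesided} gives \eqref{eq:lip}. Multiplying \eqref{eq:bellman} by $z$ gives \eqref{eq:diss}, which is symmetric in $i,j$ and trivial when $x_i=x_j$.
\end{proof}

\subsection{Main Results}

\subsubsection{Specified Gains}

The design in \cite[Theorem 1]{zeng} allows the gains to be specified in advance. Our first theorem gives the information needed to do so for small uniform gains.

\begin{theorem}\label{thm:main}
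Let $\G$ be weakly connected and $0<\delta\le1/N$. If a protocol assigns the uniform gain $\delta$, then every cycle has a reference. Furthermore,
\begin{equation}\label{eq:main}
\max\{\Phi,\lceil D/2\rceil\}\le r_\delta(\G)\le2\Phi+D-2 .
\end{equation}
The upper bound holds for all $0<\delta\le1$ and is achieved by a globally Lipschitz protocol.
\end{theorem}

\begin{proof}
The first two steps establish the two lower bounds, and the third constructs the protocol.

\emph{Step 1: Cycles.} Suppose a cycle has no reference. Apply Lemma \ref{lem:stair} with $h_k=k$ and $\tau(v,u)=N$ for $u\ne v$. Its hypothesis holds because $\delta N\le1$. In its conclusion $v_s\ne v_t$, so the right side of \eqref{eq:shortcut} is at least $N$. The left side is at most $N-2$, a contradiction.

If $D\ge2$, some $2$-connected block contains two nodes at distance $D$. They lie on a common cycle. Under a protocol of radius $r$, both are within distance $r$ of its reference, so $2r\ge D$. For $D=1$ the bound is trivial.

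\emph{Step 2: Forks.} Suppose the protocol has radius $r<\Phi$. Then there is an $r$-fork $v_0,\dots,v_q$ with shielding sets $A$ and $B$. Let $v_s$ be its last node in $A$ and $v_t$ its first node in $B$. For $H>0$, define a scalar state by
\[
x_{v_k}=\begin{cases}k,&k\le s,\\ k+H\,\dfrac{k-s}{t-s},&s\le k\le t,\\ k+H,&k\ge t.\end{cases}
\]
Off the path, put $x_u=q+H$ for $u\in B$ and $x_u=0$ otherwise.

Along a link of the path inside $A$, the state rises by $1$. All edges starting at its ends stay in $A$ and so have size at most $q$. The same holds inside $B$. Along each remaining link of the path, the state rises by at least $(q+H)/q$, while no edge of $\G$ has size above $q+H$. Since $\delta q\le1$, every link of the path is active. Summing \eqref{eq:order} gives
\[
y_{v_q}(x)-y_{v_0}(x)\ge q+H .
\]
But $S_{v_0}\subseteq A$ and $S_{v_q}\subseteq B$, and the differences of $x$ within either set do not depend on $H$. The left side is thus independent of $H$, a contradiction.

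\emph{Step 3: Construction.} If there is no junction, $\G$ is a single piece, and \eqref{eq:leader} has the required radius by Lemma \ref{lem:pieces}. Otherwise take $\varepsilon=\delta^2/(4n)$. Let $p^U_i$ be the functions of Lemma \ref{lem:design} for each piece $U$, and let $K$ be the largest of their constants. Put $\Lambda=\max\{1,K/\varepsilon\}$.

Let $k(U)$ be the number of pieces that are proper ancestors of $U$ in $\T$. For a node $i$, let $U(i)$ be the piece containing $i$ that is nearest to the root. For scalar states define
\[
Y_i(x)=\Lambda^{k(U(i))}\,p_i^{U(i)}(x|_{U(i)}).
\]
By \eqref{eq:lip}, this function is Lipschitz and depends only on differences within $U(i)$. By Lemma \ref{lem:pieces}, $U(i)\subseteq\Ball_{2\Phi+D-2}(i)$.

Consider an edge $e=(i,j)$ of a piece $U$, and write $k=k(U)$. Let $M_e(x)$ be the largest size of an edge in $N_e^\otimes\cup\{e\}$. At every node $v\in U$ other than the parent junction $a$, we have $Y_v=\Lambda^kp^U_v$. If $a$ is an end of $e$, then \eqref{eq:bdry}, applied in $U$ and in the piece above it, gives
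\[
p^U_a=0,\qquad |Y_a|\le\Lambda^{k-1}KM_e\le\varepsilon\Lambda^kM_e .
\]
Combining this with \eqref{eq:diss} and $|x_j-x_i|\le m_{ij}\le M_e$, we obtain in all cases
\begin{equation}\label{eq:glued}
(x_j-x_i)(Y_j-Y_i)\ge\Lambda^k\big[(x_j-x_i)^2-2\varepsilon M_e^2\big].
\end{equation}

For states in $\R^n$, let $\mu_i=-2\kappa Y_i$, with $Y_i$ applied to each coordinate separately. If $e$ is active, then $M_e\le|\tilde x_e|/\delta$ in every coordinate. Summing \eqref{eq:glued} over the coordinates yields
\[
\tilde x_e^T(\mu_i-\mu_j)\le-2\kappa\Lambda^k\Big(1-\frac{2n\varepsilon}{\delta^2}\Big)|\tilde x_e|^2\le-\kappa|\tilde x_e|^2,
\]
which is \eqref{eq:assign}.
\end{proof}

Thus a family of digraphs admits all uniform gains with a bounded radius if and only if $D$ and $\Phi$ are bounded on it. By Lemma \ref{lem:robust}, the constructed protocol with $\kappa>\eta$ also achieves robust consensus. The first assertion of the theorem, combined with \eqref{eq:leader}, gives an exact answer in one important case.

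\begin{corollary}
Suppose some cycle passes through all nodes, and let $0<\delta\le1/N$. The uniform gain $\delta$ can be assigned with observation sets $S_i$ if and only if $\bigcap_iS_i\ne\emptyset$. In particular, $r_\delta(\G)=\operatorname{rad}(\G)$.
\end{corollary}

\begin{remark}
The construction uses knowledge of $\G$, and $K$ is obtained by compactness. The feedback also grows exponentially with depth. This growth cannot in general be avoided. Take a bidirectional path with $2k+1$ links, $\delta\le1/2$, and a protocol of radius $r\le k$ that assigns $\delta$ and satisfies $|\mu_i|\le L\max_{j\in S_i}|x_j-x_i|$. Let the state rise by $\delta^{-\min\{t,2k-t\}}$ along link $t=0,\dots,2k$. All links are active, and the end agents observe differences of at most $2\delta^{1-r}$. Then \eqref{eq:order} gives $L\ge\frac{\kappa}{4}\delta^{r-1-k}$.
\end{remark}

\subsubsection{Freely Chosen Gains}

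One might hope to regain locality by choosing unequal or nonlinear gains, some of them very large. The next theorem limits every such choice. Call a cycle \emph{isolated} if it has no chord and no outside node receives edges from two of its nodes.

\begin{theorem}\label{thm:free}
Suppose a protocol assigns gains that satisfy \eqref{eq:csg}. Then every isolated cycle has a reference, and the cycles that have a reference span the cycle space. If the protocol has radius $r$, then $r\ge\lfloor\lambda/2\rfloor$.
\end{theorem}

\begin{proof}
Take the lengths $\ell$ of Lemma \ref{lem:length}, and let $C$ be any cycle without a reference. Apply Lemma \ref{lem:stair} with $h_{k+1}-h_k=\ell(v_k,v_{k+1})$ and $\tau(v,u)=\ell(v,u)$ for $u\ne v$. We obtain an arc $Q=v_s,\dots,v_t$ that omits a node of $C$, and a node $u\in N^+[v_s]\cap N^+[v_t]$ observed by all of $Q$. Let $Q'$ be the path $v_s,u,v_t$, which is a single link if $u\in\{v_s,v_t\}$. Then
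\begin{equation}\label{eq:shorter}
\ell(Q')<\ell(Q).
\end{equation}

\emph{Step 1: Isolated cycles.} If $C$ is isolated, then $u\in C$, and each of $v_s,v_t$ equals $u$ or is next to it on $C$. If $u\in Q$, this forces $Q=Q'$, contrary to \eqref{eq:shorter}. If $u\notin Q$, then $Q=C-u$. Since $u$ observes itself, it is a reference of $C$, again a contradiction.

\emph{Step 2: The cycle space.} Let $\mathcal Z$ be the span of the cycles that have a reference. Suppose it is not the whole cycle space, and choose a cycle $C\notin\mathcal Z$ with $\ell(C)$ least. It has no reference, so $Q$ and $Q'$ exist. Every node of $Q\cup Q'$ observes $u$, so $Q+Q'\in\mathcal Z$. By \eqref{eq:shorter}, the element $C+Q+Q'$ has length less than $\ell(C)$. It is a link-disjoint union of shorter cycles and therefore lies in $\mathcal Z$. Adding the two elements gives $C\in\mathcal Z$, a contradiction.

\emph{Step 3: The radius.} With radius $r$, a cycle with reference $u$ lies in $\Ball_r(u)$. It is a sum of fundamental cycles of a breadth-first tree rooted at $u$, each with at most $2r+1$ links. Step 2 gives $\lambda\le2r+1$.
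\end{proof}

\subsubsection{Linear Protocols}

The protocol of Theorem \ref{thm:main} is nonlinear, and this can be essential. For $p\ge1$, let $\mathcal H_p$ be a chain of $2p+1$ hexagons with all links bidirectional. Consecutive hexagons share one node, and the two shared nodes of each inner hexagon are opposite. This digraph is strongly connected and has $N=10p+6$ nodes.

\begin{theorem}\label{thm:linear}
On $\mathcal H_p$, every uniform gain $0<\delta\le1$ is assigned by a Lipschitz protocol of radius $3$. Every linear protocol that assigns gains satisfying \eqref{eq:csg} has radius at least $3p+1$, and radius $3p+2$ suffices for a linear protocol.
\end{theorem}

\begin{proof}
Here $\Phi=1$, $D=3$ and $\operatorname{rad}(\mathcal H_p)=3p+2$. The two upper bounds follow from Theorem \ref{thm:main} and from \eqref{eq:leader}. Suppose a linear protocol of radius at most $3p$ assigns gains satisfying \eqref{eq:csg}. The associated functions $y_i$ are linear.

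\emph{Step 1.} Let $\{i,j\}$ be a link, and let $\chi\in\R^N$ vanish on $N^+[i]\cup N^+[j]$. We claim that $y_i(\chi)=y_j(\chi)$. Let $x$ equal $\ell(i,j)$ on $N^+[j]\setminus\{i\}$ and zero elsewhere. There are no triangles, so Lemma \ref{lem:length} shows that the link is active at $x+t\chi$ for every real $t$. By \eqref{eq:order}, the affine function $t\mapsto(y_j-y_i)(x+t\chi)$ is positive on $\R$. Its slope is therefore zero, as claimed.

\emph{Step 2.} Let $U$ be the middle hexagon, with shared nodes $a$ and $b$. For $u\in U$, let $\chi_u$ be the indicator of $\pi_U^{-1}(u)$. The three nodes of $U$ at distance at least $2$ from $u$ form a path containing $a$ or $b$, say $a$. Together with $\pi_U^{-1}(a)$ they form a connected set $Z$, and $\chi_u$ vanishes on $N^+[i]$ for all $i\in Z$. By Step 1, $y_i(\chi_u)$ is constant on $Z$. The set $\pi_U^{-1}(a)$ contains a node at distance $3p$ from $a$, and this node observes only zeros of $\chi_u$. So the constant is zero. We have shown that
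\[
y_i(\chi_u)=0\quad\text{for all }i,u\in U\text{ with }d(i,u)\ge2 .
\]

\emph{Step 3.} For $x\in\R^U$ put $\mu'_i(x)=-y_i(x\circ\pi_U)=-\sum_{u\in U}x_uy_i(\chi_u)$. By Step 2, this is a scalar protocol of radius $1$ on the hexagon $U$. All edges outside $U$ have size zero at $x\circ\pi_U$. Hence $\mu'$ assigns the original gains restricted to $U$, which satisfy \eqref{eq:csg}. Theorem \ref{thm:free} requires radius at least $3$ on a hexagon, a contradiction.
\end{proof}

\begin{remark}
The lower bounds concern inequality \eqref{eq:assign} imposed on all edges. They do not say that consensus itself needs global information. Nor do they apply to designs that impose edge-wise inequalities only on a spanning tree, such as \cite[Theorem 2]{zeng}.
\end{remark}

\section{Examples}

We evaluate the bounds on two groups of networks. The first shows the effect of cycles, and the second the effect of edge directions.

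\subsection{Case 1: Rings and Tori}

On the directed ring with edges $(i,i+1)$, the Laplacian protocol $\mu_i=x_{i+1}-x_i$ gives
\[
\tilde x_e^T(\mu_i-\mu_{i+1})=-|\tilde x_e|^2+\tilde x_e^T\tilde x_{e'},
\]
where $e'$ is the edge following $e$. It assigns every uniform gain $\delta>1$, with $\kappa=1-1/\delta$. On the other hand, $\lambda=N$, so Theorem \ref{thm:free} and \eqref{eq:leader} give
\[
r_\delta=1\quad(\delta>1),\qquad r_\delta=\lfloor N/2\rfloor\quad(\delta<1).
\]
The jump from local to global information occurs exactly at the small-gain threshold. If information is available only along directed paths, so that $S_i=\{i,\dots,i+r\}$, the existence of a reference forces $r\ge N-1$.

On a $k\times k$ torus with $k\ge3$ and any edge directions, a cycle with fewer than $k$ links has winding number zero. The parity of the horizontal winding number is additive on the cycle space, so $\lambda\ge k$. Any gains satisfying \eqref{eq:csg} thus need radius at least $\lfloor k/2\rfloor$, which is half of $\operatorname{rad}(\G)$.

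The strongly connected six-agent network simulated in \cite{zeng} is a $4$-cycle with pendant nodes at two opposite corners. It has $\lambda=4$ and $\operatorname{rad}(\G)=2$. Already there, the least radius is $2$ for all gains satisfying \eqref{eq:csg}.

\subsection{Case 2: Chains of Directed Triangles}

Let $p\ge2$, and let $\G_1$ consist of the triangles $c_{k-1}\to c_k\to u_k\to c_{k-1}$ for $k=1,\dots,2p$. Obtain $\G_2$ by reversing the first $p$ triangles. Both digraphs are strongly connected, and they have the same links, with $N=4p+1$ and $D=1$. Let $0<\delta\le1/N$.

A $1$-fork in $\G_1$, read in the direction of increasing index, would pass through nodes $c_s,\dots,c_t$ with $c_s\in A$ and $c_t\in B$. The edges $(c_k,c_{k+1})$ then force all these nodes into $A$, which is impossible. Hence $\Phi=1$.

In $\G_2$, the path $c_0,\dots,c_{2p}$ is shielded by the two components of $\G_2-c_p$. It is a $(p-1)$-fork, so $\Phi\ge p=\operatorname{rad}(\G_2)$. Theorem \ref{thm:main} and \eqref{eq:leader} give
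\[
r_\delta(\G_1)=1,\qquad r_\delta(\G_2)=\frac{N-1}{4}.
\]

\section{Conclusions}

For static relative-state protocols and uniform gains $\delta\le1/N$, large blocks and deep forks are the only obstacles to local edge-wise gain assignment. Together they determine the least radius within a factor of four. Under the cyclic-small-gain condition alone, the cycles with a common reference must still span the cycle space, which rules out bounded-radius designs on large rings and tori. Where local assignment is possible, it may require nonlinear feedback. Two questions remain open: the exact value of $r_\delta(\G)$ between the bounds in \eqref{eq:main}, and a characterization of the radius on all digraphs when the gains are freely chosen.

\begin{thebibliography}{99}

\bibitem{bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson. Coherence in large-scale networks: Dimension-dependent limitations of local feedback. \emph{IEEE Transactions on Automatic Control}, 57(9), 2012.

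\bibitem{farnam} A.~Farnam and A.~Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858, 2018.

\bibitem{hehl} M.~Hehl and F.~M\"unch. Betti number estimates for non-negatively curved graphs. arXiv:2503.11222, 2025.

\bibitem{jensen} E.~Jensen and B.~Bamieh. On structured-closed-loop versus structured-controller design: The case of relative measurement feedback. arXiv:2008.11291, 2020.

\bibitem{survey} Z.-P. Jiang and T.~Liu. Three decades of the nonlinear ISS small-gain theorem: Theory, methodologies and applications. arXiv:2612.33852, 2026.

\bibitem{jtp} Z.-P. Jiang, A.~R. Teel, and L.~Praly. Small-gain theorem for ISS systems and applications. \emph{Mathematics of Control, Signals, and Systems}, 7(2), 1994.

\bibitem{kj} I.~Karafyllis and Z.-P. Jiang. A vector small-gain theorem for general non-linear control systems. \emph{IMA Journal of Mathematical Control and Information}, 28(3), 2011.

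\bibitem{kempton} M.~Kempton, F.~M\"unch, and S.-T. Yau. A homology vanishing theorem for graphs with positive curvature. \emph{Communications in Analysis and Geometry}, 29(6), 2021.

\bibitem{linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21(1), 1992.

\bibitem{liu} T.~Liu, D.~J. Hill, and Z.-P. Jiang. Lyapunov formulation of ISS cyclic-small-gain in continuous-time dynamical networks. \emph{Automatica}, 47(9), 2011.

\bibitem{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40(12), 1934.

\bibitem{restrepo} E.~Restrepo, A.~Lor\'ia, I.~Sarras, and J.~Marzat. Edge-based strict Lyapunov functions for consensus with connectivity preservation over directed graphs. \emph{Automatica}, 132, 2021.

\bibitem{willems} J.~C. Willems. Dissipative dynamical systems, Part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45(5), 1972.

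\bibitem{zelazo} D.~Zelazo and M.~Mesbahi. Edge agreement: Graph-theoretic performance bounds and passivity analysis. \emph{IEEE Transactions on Automatic Control}, 56(3), 2011.

\bibitem{zeng} Z.~Zeng, X.~Wang, and Z.~Zheng. Convergence analysis using the edge Laplacian: Robust consensus of nonlinear multi-agent systems via ISS method. arXiv:1502.06732, 2015.

\end{thebibliography}

\end{document}
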